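# Rounding Stationary Flows Over Time Without Canceling Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

If the fractional arcs of a stationary flow form a forest, the flow can be sent in $T$ integral waves so that each arc is rounded up during a single circular interval. How many intervals are needed when there are fractional cycles and the total flow on each arc may not be altered? Define the *spread* $\kappa$ as the ratio of the largest to the smallest nonzero distance from an arc flow to the nearest integer. We show that $O(\kappa\log^3 m)$ intervals per arc suffice in every network with $m$ arcs, whatever the value of $T$. The linear dependence on $\kappa$ is necessary, and some flows need $\Omega(\sqrt m)$ intervals. If a wave may differ from the stationary flow by less than two units on an arc, instead of less than one, the worst-case number of changes per arc is $\Theta(\log\min\{m,T\})$. Finally, one interval per arc suffices for all flows exactly when the network, including the arcs that model its terminals, is planar.

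## 1 Introduction

Fleischer and Orlin [6] solve transshipment problems with zero transit times by computing a fractional flow that is the same in every period and then rounding it. Their solution is unusually simple to operate. If time is wrapped around a clock, each arc is rounded up during one interval and rounded down during the rest.

To obtain this, they first cancel cycles until the fractional arcs form a forest. Canceling preserves their objective, but it changes how much each arc carries. That is unacceptable when the arc totals are part of the input, as with contracted volumes, a traffic matrix, or the processing times of a shop. In this paper we ask how simple the rounding can be when the stationary flow must be kept as it is.

### 1.1 The Model

Let $G=(V,E)$ be a directed graph with $m\ge2$ arcs, possibly parallel. For $y\in\mathbf R^E$, let $\partial y$ be the vector of net inflows at the nodes. A *stationary flow* with horizon $T\ge 2$ is a vector $x\in\mathbf R^E$ for which $b=\partial x$ and $Tx$ are integral. A negative entry denotes flow against the arc.

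In [6], a terminal receives its demand divided by $T$ in each period, which need not be an integer. We model this by one extra node, joined to each terminal by an arc carrying that amount. Throughout, $G$ includes these arcs.

A *schedule* for $x$ is a sequence $g_1,\dots,g_T\in\mathbf Z^E$ with
$$\partial g_t=b\ \text{ for all } t,\qquad \sum_{t=1}^T g_t=Tx .$$
Its *error* is $\max_{t,e}|g_t(e)-x_e|$. A *rounding* is a schedule with error less than 1, so that $g_t(e)\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$. A rounding obeys every integer capacity and lower bound that $x$ obeys. It also has the same cost as $x$ whenever the arc costs are linear between consecutive integers.

Arc $e$ *changes* at time $t$ if $g_t(e)\ne g_{t+1}(e)$, with indices modulo $T$. In a rounding, a fractional arc that changes $2s$ times is rounded up in exactly $s$ circular intervals.

Write $\|x_e\|$ for the distance from $x_e$ to the nearest integer. We may assume that $x$ is not integral, and we set
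$$\delta=\min\{\|x_e\|: x_e\notin \mathbf Z\},\qquad \kappa_e=\|x_e\|/\delta,\qquad \kappa=\max_e\kappa_e .$$
We call $\kappa$ the *spread* of $x$. Logarithms are to base 2.

### 1.2 Our Contribution

Our main result (Theorem 3.3) is that every stationary flow has a rounding in which each arc $e$ changes $O(\kappa_e\log^3m)$ times. The bound holds for all arcs simultaneously. It does not depend on $T$, and it depends on the fractional parts only through the ratios $\kappa_e$. As a function of the spread it is tight up to the polylogarithmic factor: some flows force $\kappa$ changes with $\kappa=\Theta(\sqrt m)$, and some flows of spread at most 2 force $\Omega(\log m)$ changes (Section 4). We do not close the gap between $\log m$ and $\log^3m$.

As an example, take a rational doubly stochastic $n\times n$ matrix whose positive entries are within a constant factor of each other. It is the time average of a sequence of permutation matrices in which every entry is switched on only $O(\log^3n)$ times (Corollary 3.4).

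The polynomial lower bound disappears once the error may exceed 1 by any fixed amount (Section 4). For every stationary flow and $0<\varepsilon\le 1/4$, error below $1+\varepsilon$ is attainable with $O(\varepsilon^{-1}\log^3m)$ changes per arc. Error below 2 is attainable with $O(\log\min\{m,T\})$ changes, and no constant error allows a better order. These relaxed schedules may violate a capacity or a nonnegativity constraint by one unit.

In Section 5 we prove that one interval per arc is possible for all stationary flows on $G$ if and only if $G$ is planar. A forest plus one node is planar, so this contains the existence statement of [6]. On any fixed orientable surface, a bounded number of intervals suffices.

### 1.3 Related Work

Roundings exist because flow polytopes have the integer decomposition property [3]. The classical method subtracts one integral flow at a time, for as long as possible, as in the open shop algorithm of Gonzalez and Sahni [9]. It guarantees $O(m)$ changes per arc. We know of no better published bound per arc that is independent of $T$ and holds in general networks, even for constant spread. Kang and Payor [12] study how quickly a single integral flow with prescribed expectation can be sampled. For matroids, van den Heuvel and Thomassé [11] prove that one circular interval per element always suffices.

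The closest work concerns cycle bases in which every edge lies on few cycles. Mac Lane [15] shows that two cycles per edge suffice exactly for planar graphs. In general graphs, Freedman and Hastings [7] obtain $O(\log^2 n)$, and Knauer [14] obtains the optimal $O(\log n)$. We use Knauer's theorem for error below 2. These results do not give roundings, because adding a cycle to a wave respects the floors and ceilings only if the cycle is directed in that wave's residual graph. Section 3 overcomes this difficulty.

We borrow several techniques. Lemma 2.2 is a scaling argument of a kind familiar from edge coloring [8]. Lemma 3.2 combines the exponential lengths of online routing [1] with a count of execution records in the spirit of Moser and Tardos [17]. The girth obstruction for cycle bases is due to Banks and Schmeichel [2]. Face potentials are standard for planar flows [10, 13], and the parity argument in Theorem 5.3 follows Eisenbrand and Shmonin [4].

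## 2 From a basis to a schedule

This section reduces the problem to finding a sequence of integral flows that has few changes and whose differences span all circulations.

In Sections 2 and 3 we normalize $x$. Delete the integral arcs and subtract the integer part from the others. If $x_e>1/2$, reverse $e$ and give it flow $1-x_e$. Adjust $b$ accordingly, and delete isolated nodes. These operations preserve errors, numbers of changes, and the values $\kappa_e$. There are now at most $m$ arcs and $2m$ nodes, and
$$\delta\le x_e\le 1/2\quad\text{for all } e.$$
A *wave* is a vector $w\in\{0,1\}^E$ with $\partial w=b$. Let $K=\lceil1/\delta\rceil\ge2$, so that $1\le Kx_e\le\kappa_e+1/2$. Let $Z$ be the real vector space of circulations, and let $r=\dim Z\le m$.

If $\partial y$ is integral, the integrality theorem for flows gives an integral vector between $\lfloor y\rfloor$ and $\lceil y\rceil$ with the same net inflows. We write $[y]$ for any such vector. Since $x-[x]\ne0$, we have $r\ge1$.

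**Lemma 2.1** *If $y$ is integral, $\partial y=Nb$, and $0\le y\le N$, then $y$ is a sum of $N$ waves, at most $m+1$ of which are distinct.*

**Proof:** Subtract the wave $[y/N]$ repeatedly, lowering $N$ by one each time, for as long as $0\le y\le N$ is preserved. Arcs with $y_e\in\{0,N\}$ keep that property. Unless $N$ reaches zero, at least one more arc acquires it. Repeat with a new wave. ∎

**Lemma 2.2** *Let $y$ be integral, with $\partial y=Nb$ and $Nx/2\le y\le 3Nx/2$, where $N\geq1$. Then $y$ is the sum of a sequence of $N$ waves in which each arc $e$ changes $O(\kappa_e\log(2+N/K))$ times.*

**Proof:** Put $x'=y/N$, so that $\delta/2\le x'_e\le3/4$. Let $N_0=N$. While $N_j\ge4K$, let $N_{j+1}=\lfloor N_j/2\rfloor-2K$. This stops at an index $J=O(\log(2+N/K))$. Let $y_j=[N_jx']$, so that $y_0=y$. For $j<J$ define
$$R_j=N_j-2N_{j+1}\in\{4K,4K+1\},\qquad a_j=y_j-2y_{j+1},$$
and let $R_J=N_J$ and $a_J=y_J$. Then $\partial a_j=R_jb$, $y=\sum_j2^ja_j$, and $N=\sum_j2^jR_j$.

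Each entry of $a_j$ differs from that of $R_jx'$ by less than 3. For $j<J$, both $R_jx'_e$ and $R_j(1-x'_e)$ are at least 2, so integrality gives $0\le a_j\le R_j$. For $j=J$ this is immediate.

Decompose each $a_j$ into $R_j$ waves by Lemma 2.1, and use each of these waves for $2^j$ consecutive periods. Arc $e$ has at most $\sum_ja_j(e)=O(\kappa_e(J+1))$ runs of ones. ∎

Taking $y=Tx$ gives a rounding with $O(\kappa_e\log T)$ changes. The next lemma shows how to remove the dependence on $T$.

**Lemma 2.3** *Let $w_0$ be a wave, let $C_1,\dots,C_r\in\{0,\pm1\}^E$ be a basis of $Z$, and put $w_i=w_0+C_i$. Suppose that arc $e$ changes $s_e$ times in the sequence $w_0,\dots,w_r$. Then $x$ has a schedule, consisting of waves and vectors $w_i$, in which each arc $e$ changes at most $s_e+O(\kappa_e\log m)$ times.*

**Proof:** Let $N=4rK$. If $T<2N+r$, apply Lemma 2.2 to $Tx$. Otherwise write $T=q(N+r)+R$ with integers $q\ge1$ and $N\le R<2N+r$. Expand
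$$(N+r)(x-w_0)=\sum_i\alpha_iC_i,$$
and set $\theta_i=\alpha_i-\lfloor\alpha_i\rfloor$ and $n_i=\lfloor q\theta_i\rfloor$. The vectors
$$y=Nw_0+\sum_i\lfloor\alpha_i\rfloor C_i,\qquad y'=Tx-qy-qr\,w_0-\sum_in_iC_i$$
are integral, with $\partial y=Nb$ and $\partial y'=Rb$. Substitution gives
$$y-Nx=r(x-w_0)-\sum_i\theta_iC_i,\qquad y'-Rx=\sum_i(q\theta_i-n_i)C_i .$$
All entries on the right have absolute value at most $2r$, and $2r\le Nx_e/2\le Rx_e/2$. So Lemma 2.2 applies to both $y$ and $y'$, with $O(\kappa_e\log m)$ changes.

The schedule has three blocks. The first is the sequence for $y$, with each wave repeated $q$ times. The second uses $w_0$ for $qr-\sum_in_i$ periods, followed by each $w_i$ in turn for $n_i$ periods. The third is the sequence for $y'$. The total length is $T$ and the sum is $Tx$. The second block contributes at most $s_e$ changes, and the junctions at most three. ∎

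## 3 A spanning sequence of waves

We now construct the basis for Lemma 2.3 so that every $w_i$ is a wave. The construction proceeds in rounds. In each round we find many independent ways to bypass segments of residual cycles, and then try these bypasses one after another. We describe the second task first.

### 3.1 Trying bypasses along a closed walk

In a directed graph $D$, identify a walk with the vector that counts its arcs. A walk may consist of a single node. A *necklace* is a cyclic sequence of $N\ge1$ *beads*. Bead $i$ consists of two walks $A_i$ and $B_i$ from a node $u_i$ to a common end, and a walk $L_i$ from that end to $u_{i+1}$.

**Lemma 3.1** *Suppose that arc $e$ occurs $\mu_e$ times in total in the walks of a necklace. There is a sequence of $0/1$ circulations in $D$, starting and ending with $0$, in which each arc $e$ changes $O(\mu_e)$ times, and whose span contains $A_i-B_i$ for at least $N/3$ indices $i$.*

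**Proof:** We first untangle the necklace. Suppose that beads $i$ and $j\notin\{i-1,i,i+1\}$ share a node $v$. One of $A_iL_i$ and $B_iL_i$ passes through $v$; cut it there into an initial and a final part. Do the same in bead $j$. Discard the two beads and form two necklaces:

- beads $i+1,\dots,j-1$, with $L_{j-1}$ extended by the initial part from $j$ and the final part from $i$;
- beads $j+1,\dots,i-1$, with $L_{i-1}$ extended by the initial part from $i$ and the final part from $j$.

Both are nonempty, and no arc gains occurrences in total. Repeat while possible. After $s$ splits there are $s+1$ nonempty necklaces and $N-2s$ beads, so at least $N/3$ beads survive.

It remains to span *all* the differences $A_i-B_i$ in a necklace whose nonconsecutive beads are node-disjoint. Let $N$ now be its number of beads, and put $X_i=A_iL_i$.

If $N\le5$, decompose the closed walk $X_1\cdots X_N$ into simple cycles. Do the same for the $N$ closed walks obtained by replacing one $A_i$ with $B_i$. Visit each of these cycles, returning to $0$ after each one.

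Now let $N\ge6$. Among the closed walks $Y=Y_1\cdots Y_N$ in which each $Y_i$ uses only nodes and arcs of $X_i$, choose one with the fewest arcs. If some $Y_i$ repeated an arc, or two consecutive pieces shared one, we could shorten $Y$. Nonconsecutive pieces are disjoint. Hence $Y$ is a $0/1$ circulation.

Let $y_i$ be the first node of $Y_i$; it lies on both $X_{i-1}$ and $X_i$. Fix $i$. Let $X'$ be a final part of $X_{i-1}$ from $y_i$ to $u_i$, and let $X''$ be an initial part of $X_{i+1}$ from $u_{i+1}$ to $y_{i+1}$. Consider the walk
$$W=Y_{i-2}\,Y_{i-1}\,X'\,A_iL_i\,X''\,Y_{i+1}\,Y_{i+2},$$
and the walk $W'$ with $B_i$ in place of $A_i$. Both are arc-disjoint from $Y^*=Y_{i+3}\cdots Y_{i-3}$, because $Y$ repeats no arc and beads $i-1,i,i+1$ avoid beads $i+3,\dots,i-3$.

Decompose $W$ into a simple path $P$ and simple cycles, and $W'$ into a simple path $P'$ and simple cycles. Then $Y^*+P$ and $Y^*+P'$ are $0/1$ circulations. Together with the cycles just removed, they span $W-W'=A_i-B_i$.

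Our sequence starts with $0,Y$. For each $i$ it continues with $Y^*+P,\ Y^*+P',\ Y$. It then returns to $0$ and visits each removed cycle from there. The number of changes of $e$ caused by index $i$ is at most a constant times its number of occurrences in beads $i-2,\dots,i+2$. The total is $O(\mu_e)$. ∎

### 3.2 Finding independent bypasses

Let $a=[Kx]$. Then $1\le a_e\le\lceil K/2\rceil\le K-1$ and $2a_e+1\le6\kappa_e$. By Lemma 2.1, fix a decomposition $a=h_1+\dots+h_K$ into *reference waves*, at most $m+1$ of them distinct.

The residual graph $D_h$ of a wave $h$ is obtained by reversing the arcs with $h(e)=1$. We regard a walk in $D_h$ as a vector in $\mathbf Z^E$, counting reversed arcs negatively. Adding a $0/1$ circulation of $D_h$ to $h$ gives a wave.

Let $z\in Z\cap\{0,\pm1\}^E$. Since $0\le a+z\le K$, we can write $a+z$ as a sum of waves $h'_1+\dots+h'_K$. Decompose each $h'_k-h_k$ into arc-disjoint simple directed cycles of $D_{h_k}$. Call the resulting family $\mathcal C(z)$, counted with multiplicity; each cycle retains its reference wave. The cycles sum to $z$, and arc $e$ lies on at most $2a_e+1\le6\kappa_e$ of them.

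View each cycle as a closed walk, and call it a *segment* of level 0. Recursively cut each segment of level $j$ that has at least two arcs into two nearly equal *halves*, which are segments of level $j+1$. There are at most $1+\lceil\log m\rceil$ levels, and each arc $e$ lies on at most $6\kappa_e$ segments of any one level.

A *bypass* for a segment $S$ is a simple path $Q$ with the same ends in the same residual graph. Thus $S-Q\in Z$. The bypass of a whole cycle has no arcs. Put $\beta_e=1+1/(24\kappa_e)$.

**Lemma 3.2** *Let $U$ be a subspace of $Z$ of codimension $\rho\ge1$, and let $\omega_e>0$ be arc weights. For some $z$, there are $p=\Omega(\rho/\log^2m)$ distinct segments $S_1,\dots,S_p$ of a single level of $\mathcal C(z)$, with bypasses $Q_1,\dots,Q_p$, such that*

1. *the vectors $S_i-Q_i$ are linearly independent modulo $U$;*
2. *if $\lambda_e$ of these bypasses use arc $e$, then $\sum_e\omega_e\beta_e^{\lambda_e}\le2\sum_e\omega_e$.*

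**Proof:** For a given $z$, run the following procedure. It maintains a subspace $U'$, initially $U$, and a list of *frozen* segments, initially empty. A frozen segment $S$ has a permanent bypass $Q(S)$. If $\lambda^j_e$ frozen bypasses of level $j$ use $e$, define the length
$$\ell^j_e=\omega_e\,\beta_e^{\lambda^j_e}/\kappa_e .$$
For an unfrozen segment $S$ of level $j$, let $Q(S)$ be a shortest bypass under the current lengths $\ell^j$. Ties are broken by a fixed order on paths. Define the *defect* of a segment by
$$d(S)=\begin{cases}S-Q(S)&\text{if $S$ is a single arc,}\\ Q(S')+Q(S'')-Q(S)&\text{if $S$ has halves $S',S''$.}\end{cases}$$
A step chooses a segment $S$ with $d(S)\notin U'$ and enlarges $U'$ by $d(S)$. It also freezes $S$ and its halves, if they are not yet frozen, with their current bypasses. The procedure stops, after at most $\rho$ steps, when all defects lie in $U'$.

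The defects of all the segments of a cycle sum to that cycle. Therefore $z\in U'$ at termination.

*Some run is long.* We record each step as follows. For each of the at most three segments involved, give its position in the frozen list if it is already there. Otherwise give its level, its reference wave, and its two ends. If $S$ is a single arc, also give that arc and its sign. There are only $m^{O(1)}$ possible records for a step.

The records determine the newly frozen bypasses, the new lengths, and the new $U'$, by induction on the steps and *without knowledge of $z$*. Hence, for an absolute constant $c$, runs of at most $t$ steps can end in at most $m^{ct}$ different subspaces.

Choose a set $F$ of $\dim U$ arcs such that restriction to $F$ is an isomorphism from $U$ to $\mathbf R^F$. The circulations vanishing on $F$ form a complement $Z'$ of $U$ in $Z$. So $G-F$ has cycle rank $\rho$, and it has $2^\rho$ subgraphs in which all degrees are even. An Eulerian orientation of each gives $2^\rho$ distinct vectors $z\in Z'\cap\{0,\pm1\}^E$.

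Let $t$ be the largest number of steps in the runs for these vectors. For each final $U'$ we have $\dim(U'\cap Z')\le t$. A vector in this intersection is determined by at most $t$ coordinates, so $U'$ contains at most $3^t$ of our vectors. Since every $z$ lies in its own final subspace,
$$2^\rho\le(3m^c)^t. \tag{1}$$
Thus some run has $t=\Omega(\rho/\log m)$ steps. Fix that run.

Every defect added to $U'$ is a combination of the vectors $S-Q(S)$ of frozen segments, since $S=S'+S''$. These vectors therefore have rank at least $t$ modulo $U$. Some level $j$ contains $\Omega(t/\log m)$ of them that are independent modulo $U$. Choose these as $S_1,\dots,S_p$.

*The weights at most double.* Let $\Phi=\sum_e\kappa_e\ell^j_e$, which starts at $\sum_e\omega_e$. Write $\Phi^*$ and $\ell^*$ for the final values of $\Phi$ and $\ell^j$.

Freezing a bypass $Q$ of level $j$ increases $\Phi$ by $\ell^j(Q)/24$. A step freezes at most two bypasses of this level, and the first at most doubles any length. When $Q(S)$ was selected it was no longer than $S$, and lengths never decrease. So freezing $S$ increases $\Phi$ by at most $\ell^*(S)/12$. Summing over the segments of level $j$ gives
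$$\Phi^*-\sum_e\omega_e\le\frac1{12}\sum_e6\kappa_e\ell^*_e=\frac{\Phi^*}2 .$$
Hence $\Phi^*\le2\sum_e\omega_e$, which implies the second assertion. ∎

### 3.3 Assembling the rounding

**Theorem 3.3** *Every stationary flow has a rounding in which each arc $e$ changes $O(\kappa_e\min\{\log^3m,\log T\})$ times.*

**Proof:** Lemma 2.2 gives the bound with $\log T$. For the other bound, we build a sequence of waves in rounds. Let $U$ be the span of the differences between the waves listed so far. Let $\Lambda_e$ be the sum of the numbers $\lambda_e$ from earlier rounds. While $U\ne Z$, apply Lemma 3.2 with $\omega_e=\beta_e^{\Lambda_e}$.

Each cycle containing a chosen segment defines a necklace. The walks $A_i$ are its chosen segments in cyclic order, the $B_i$ are their bypasses, and the $L_i$ are the intervening parts of the cycle. Apply Lemma 3.1 and add the cycle's reference wave $h$ to every term. This gives a sequence of waves that starts and ends at $h$. Append all these sequences, keeping those with the same reference wave together.

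Arc $e$ occurs at most $6\kappa_e+\lambda_e$ times in the necklaces. It is used by at most $a_e$ reference waves, so moving between the groups changes it $O(\kappa_e)$ times. The round therefore adds $O(\kappa_e+\lambda_e)$ changes. It raises $\dim U$ by at least $p/3=\Omega(\rho/\log^2m)$, where $\rho$ is the current codimension.

Consequently $U=Z$ after $\tau=O(\log^3m)$ rounds. The sum of the weights at most doubles in each round, so $\beta_e^{\Lambda_e}\le m2^\tau$. Since $\beta_e^{24\kappa_e}\ge2$, we get $\Lambda_e\le24\kappa_e(\tau+\log m)$. Thus $e$ changes $O(\kappa_e\log^3m)$ times in the whole sequence.

Take a subsequence of $r+1$ affinely independent waves. Passing to a subsequence does not increase the number of changes. Lemma 2.3 now gives a schedule consisting entirely of waves, which is the required rounding. ∎

The proof is constructive. The count behind (1) shows that a uniformly random even subgraph of $G-F$ gives a run of $\Omega(\rho/\log m)$ steps with probability at least $1/2$. If repeated waves are stored with multiplicities, a normalized flow is rounded in expected time polynomial in $m$, $\kappa$ and $\log T$.

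**Corollary 3.4** *Consider an open shop with $n\ge2$ jobs, $n$ machines and integer processing times, in which every job and machine has total load $T$. If the positive processing times are within a factor $\kappa$ of each other, there is a schedule of length $T$ that preempts each operation $O(\kappa\log^3n)$ times.*

**Proof:** The processing times divided by $T$ form a fractional perfect matching $x$. If $0<x_e<1$, then $1-x_e$ is the sum of the other entries in its row. So $\delta$ is at least the smallest positive entry, and the spread is at most $\kappa$. Apply Theorem 3.3. ∎

## 4 Larger errors and lower bounds

Here we show that a slightly larger error removes the dependence on the spread, and that this dependence is unavoidable for roundings.

We use Knauer's theorem [14, Theorem 1.1 and Section 2]: the binary cycle space of an $n$-node multigraph has a basis of simple cycles in which every edge appears $O(\log n)$ times.

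**Theorem 4.1** *Every stationary flow has*

1. *for each $0<\varepsilon\le1/4$, a schedule with error less than $1+\varepsilon$ and $O(\varepsilon^{-1}\min\{\log^3m,\log T\})$ changes per arc;*
2. *a schedule with error less than $2$ and $O(\log\min\{m,T\})$ changes per arc.*

**Proof:** Consider an arc with $0<\|x_e\|<\varepsilon$. Let $k$ be the nearest integer to $x_e$, and let $M=T(x_e-k+1)$. Split the arc into two parallel arcs carrying
$$k-1+\lfloor M/2\rfloor/T\qquad\text{and}\qquad\lceil M/2\rceil/T .$$
Since $1\le|M-T|<\varepsilon T$, both fractional parts are within $\varepsilon$ of $1/2$. After all such splits, the spread is at most $1/(2\varepsilon)$.

In any rounding of the split flow, the two arcs together carry $k-1$, $k$ or $k+1$. Applying Theorem 3.3 and merging the pairs proves the first part.

For the second part take $\varepsilon=1/4$. If $T\le m$, the first part suffices. Otherwise normalize the split flow and orient the cycles of a Knauer basis of its network, obtaining $C_1,\dots,C_r$. They are independent modulo 2, and hence over $\mathbf R$.

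Choose a wave $w_0$ that corresponds to $[x]$ after merging. Each $C_i$ merges to a vector with entries in $\{0,\pm1\}$, so $w_0+C_i$ has error less than 2 after merging. Every arc changes $O(\log m)$ times in $w_0,w_0+C_1,\dots,w_0+C_r$. Apply Lemma 2.3. ∎

**Theorem 4.2** *For every integer $\kappa\ge2$, there is a stationary flow of spread $\kappa$ on $\kappa^2+2\kappa$ arcs such that every rounding changes some arc at least $\kappa$ times.*

**Proof:** For $1\le i,j\le\kappa$, send $1/\kappa$ from a source to $u_i$, send $1/\kappa^2$ from $u_i$ to $v_j$, and send $1/\kappa$ from $v_j$ to a sink. Let $T=\kappa^2$.

In a rounding, each period uses a single path, and each pair $(i,j)$ is used once. So each of the $\kappa^2$ transitions changes at least two of the $2\kappa$ arcs at the source and sink. ∎

**Theorem 4.3** *There are networks with arbitrarily large $m$ such that, for all $T\ge2$ and $B\ge1$, some stationary flow forces $\Omega(B^{-1}\log\min\{m,T\})$ changes on some arc in every schedule with error at most $B$. There are also flows of spread at most $2$ that force $\Omega(\log m)$ changes on some arc in every rounding.*

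**Proof:** Take a connected cubic graph with $n$ nodes and girth $\ell=\Omega(\log n)$ [5], oriented arbitrarily. It has $r>m/3$ arcs outside a spanning tree. Giving these arcs values in $\{0,1/T,\dots,(T-1)/T\}$ defines $T^r$ circulations $x$. The vectors $Tx$ are integral and distinct modulo $T$.

Suppose that each of these flows has a schedule with error at most $B$ and at most $s$ changes per arc. Modulo $T$,
$$Tx\equiv\sum_{t=1}^{T-1}(T-t)(g_{t+1}-g_t).$$
Decompose each difference into oriented simple cycles without cancellation. Their total length is at most $\Lambda=2Bsm$, so there are at most $\Lambda/\ell$ cycles.

To describe them, give the time and first node of each cycle. Also give one word of length at most $\Lambda$ over six letters, each letter saying which of three edges comes next and whether the cycle then ends. This description determines $Tx$ modulo $T$. Hence
$$T^r\le7^\Lambda(Tn)^{\Lambda/\ell}.$$
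Taking logarithms gives $\log T=O\big(Bs(1+\log T/\log n)\big)$, which is the first claim.

For the second claim, take $T=m$ and $B=2$, and split the resulting flow as in Theorem 4.1 with $\varepsilon=1/4$. A rounding of the split flow with $s$ changes per arc merges to a schedule with error below 2 and at most $2s$ changes per arc. ∎

## 5 Networks on surfaces

We finish by determining which networks always admit one interval per arc. No assumption on the spread is needed in this section.

Suppose that $G$ is embedded in an orientable surface. For a function $\pi$ on the faces, let $(\nabla\pi)_e$ be its value on the left of $e$ minus its value on the right. This is a circulation.

**Lemma 5.1** *If $x=w+\nabla\pi$, where $w$ and $T\pi$ are integral, then $x$ has a rounding with at most two changes per arc.*

**Proof:** Let $g_t=w+\nabla\lfloor\pi+t/T\rfloor$. Then $g_T=g_0$, and each entry of $g_t-x$ has absolute value less than 1. The identity $\sum_{t=0}^{T-1}\lfloor\pi+t/T\rfloor=T\pi$ shows that the totals are correct. As $t$ goes from $0$ to $T$, the floor on each face increases once. Each arc borders at most two faces. ∎

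**Theorem 5.2** *Every stationary flow on $G$ has a rounding with at most two changes per arc if and only if $G$ is planar.*

**Proof:** We may assume that $G$ is connected. In a plane graph, every integral circulation is $\nabla\pi$ for an integral $\pi$. Apply this to $T(x-[x])$ and use Lemma 5.1.

Conversely, let $Z$ be the circulation space of $G$, of dimension $r$. The vectors of $Z\cap\{0,\pm1\}^E$ span only finitely many proper affine subspaces of $Z$. Choose a rational circulation $x\in(-1,1)^E$ outside all of them, and let $T\ge2$ be a common denominator. The terms of any rounding of $x$ then affinely span $Z$. So the matrix with rows $g_{t+1}-g_t$, for $t$ modulo $T$, has rank $r$.

If every arc changes at most twice, each nonzero column has one entry $+1$, one entry $-1$, and no other nonzero entry. The matrix is therefore totally unimodular, and it has rank $r$ modulo 2 as well. Some $r$ of its rows give a basis of the binary cycle space in which every edge appears at most twice. By Mac Lane's criterion [15], $G$ is planar. ∎

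**Theorem 5.3** *If $G$ has orientable genus at most $\gamma$, every stationary flow on $G$ has a rounding with at most $3\cdot4^\gamma$ changes per arc.*

**Proof:** Treat the components separately, and assume that $G$ is cellularly embedded with genus $\gamma$ [16]. The first homology group of the surface is $\mathbf Z^{2\gamma}$. Thus there is a homomorphism $\phi$ from the integral circulations onto $\mathbf Z^{2\gamma}$ whose kernel is $\{\nabla\pi:\pi\text{ integral}\}$. Define the *class* of an integral flow $g$ with $\partial g=b$ to be $\phi(g-[x])$.

Suppose that $N$ terms of a rounding have an integral average class $c$. Choose an integral flow $w$ of class $c$. The average of those terms is $w+\nabla\pi$ with $N\pi$ integral. Lemma 5.1 replaces them by $N$ flows of class $c$ with the same sum. The new flows lie between the floor and ceiling of that average, and hence between $\lfloor x\rfloor$ and $\lceil x\rceil$.

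Choose a rounding that minimizes the sum of the squared Euclidean norms of its classes. If two distinct classes in it were congruent modulo 2, their midpoint would be integral. The replacement with $N=2$ would then decrease the sum. So at most $4^\gamma$ classes occur.

Apply the replacement once to all the terms of each class, and concatenate the resulting blocks. An arc changes at most twice within each block and at most once after it. ∎
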